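\documentclass[a4paper,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{The Exact Worst-Case Throughput of MaxWeight with QoS-Triggered Priority in Single-Hop Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krishnan and Sharma provide Quality of Service (QoS) by squaring the queue weight of a flow, in a random fraction $\sigma$ of the slots, while its measured delay violates a target. We determine how much throughput this rule guarantees when the weighted sum rate is maximized exactly. We consider single-hop SINR networks with FIFO queues, no discarding, and bounded i.i.d.\ arrivals and channels. The guaranteed fraction of the capacity region is exactly $\max(\sigma,1-\sigma)$ for mean delay targets and exactly $1-\sigma$ for deadline targets. More generally, the first value holds when the penalty charged for delay is unbounded, and the second when it is bounded. At $\sigma=1$ the rule is therefore throughput optimal for mean delay flows, yet one deadline flow can destabilize it at arbitrarily light load, in a network where constant powers meet every target.
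\end{abstract}

\section{Introduction and Literature Review}
A wireless network has to keep its queues stable. It is often also asked to give some flows a specified Quality of Service (QoS), such as a bound on the mean delay or on the fraction of data that misses a deadline. A natural approach is to start from a stabilizing policy, measure the delay of each flow, and raise the priority of the flows whose targets are being missed. This closes a feedback loop around the scheduler. We ask how much throughput the loop can cost.

The MaxWeight policy, which weights link rates by backlogs, was shown to be \emph{throughput optimal} in \cite{TE}, and with power control in \cite{NMR}. In \cite{ESP} this was extended to a wide class of fixed weight functions, which may differ between queues. Priorities based on accumulated delay debt were used in \cite{LN} to meet mean delay targets at a single server.

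In \cite{KS}, Krishnan and Sharma add QoS feedback to the randomized power allocation of \cite{LML}. A flow whose empirical delay violates its target is flagged. In each slot, with probability $\sigma$, flagged flows get the weight $\theta q^2$ in place of the backlog $q$. The resulting optimization is solved approximately by random search and gossip. The fraction of the capacity region guaranteed in \cite[Theorem 1]{KS} stays below $1-2\sqrt\sigma$, however accurate the search and the gossip are. The simulations there use $\sigma=0.999$ and perform well, which suggests that the loss in $\sigma$ might be an artifact of the proof. The same tests switch the weights in \cite{KS2}. In \cite{KS3} throughput optimality is obtained for weights that depend on current queue lengths. We know of no earlier result that determines the throughput when measured delays switch the weights.

Several ways for MaxWeight to fail are known. In \cite{BDW} it is unstable in a multihop network where downstream queues are ignored. In \cite{VBS,VBY} it is unstable when flows arrive and depart, and in \cite{BVW} when its decisions affect future service opportunities. None of these features is present here. Our example is a growing oscillation in the tradition of \cite{LK,RS}; instability at arbitrarily light load was shown for FIFO networks in \cite{Br}. Our stability proof adapts the dwell time idea for switched systems \cite{HM}. In both directions, the difficulty is that the switching times cannot be chosen, since the delays produced by the scheduler determine them.

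We study the rule of \cite{KS} with the optimization solved exactly, which is the goal that better search and gossip would approach. A target bounds the average of a nondecreasing penalty of delay. For single-hop FIFO networks with bounded i.i.d.\ inputs and no discarding, we prove the following.
\begin{itemize}
\item For every bounded penalty, such as a deadline, the guaranteed fraction of the capacity region is exactly $1-\sigma$. One deadline flow among mean delay flows suffices for instability at any larger load, although full power on all links meets every target.
\item For every unbounded penalty, such as mean delay, the fraction is exactly $\max(\sigma,1-\sigma)$.
\item For $\sigma=1$ and $N$ links, instability can occur at load $O(\log N/N)$, and never below $1/N$.
\end{itemize}
At $\sigma=0.999$, the guarantee is thus $99.9\%$ of capacity with mean delay targets and $0.1\%$ once a deadline is allowed. These results concern exact optimization. We do not analyze the random search of \cite{KS}.

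Section II gives the model and Section III constructs the network. Section IV contains the theorems and their proofs, and Section V concludes.

\section{System Model}
There are $N$ links, each with its own transmitter, receiver and flow. Time is slotted. The gain from transmitter $l$ to receiver $j$ is $\gamma_{lj}$. Under the power vector $p\in[0,1]^N$, link $j$ has the usual SINR rate
\[
r_j=\log_2\Bigl(1+\frac{\gamma_{jj}p_j}{1+I_j}\Bigr),\qquad I_j=\sum_{l\ne j}\gamma_{lj}p_l .
\]
The gain matrices and the arrival vectors $A(t)$ form independent, bounded, i.i.d.\ sequences, and $\lambda_j=\E A_j(t)>0$. Data is divisible, is served in FIFO order and is never discarded. Thus $q(0)=0$ and
\[
q_j(t+1)=(q_j(t)-r_j(t))^++A_j(t).
\]
Data that arrives in slot $u$ and is sent in slot $t$ has delay $t-u\ge1$. Write $\|q\|=\sum_jq_j$. The network is \emph{stable} if $\limsup_T T^{-1}\sum_{t<T}\E\|q(t)\|<\infty$.

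The capacity region $\Lambda$ consists of the nonnegative vectors dominated by the mean rate vector of some randomized rule that sees only the current gains. No policy is stable outside $\Lambda$ \cite{NMR}. The \emph{load} is the least $\rho$ with $\lambda\in\rho\Lambda$. For $w\ge0$,
\begin{equation}\label{eq:S}
S(w):=\E\max_p w\cdot r\ \ge\ w\cdot\lambda/\rho .
\end{equation}

A flow is either best effort or has a \emph{demand} $(\phi,D)$. The penalty $\phi$ is a nondecreasing function of delay, and the target $D$ satisfies $\phi(1)<D<\phi(\infty)$. The demand is that the average penalty be at most $D$. A mean delay demand has $\phi(d)=d$. A deadline demand has $\phi(d)=\mathbf 1\{d>d_0\}$, and $D$ is the permitted fraction of late data. The \emph{tolerance} of a demand is
\[
\tau=\frac{D-\phi(1)}{\phi(\infty)-\phi(1)}\in[0,1).
\]
It is zero exactly when $\phi$ is unbounded.

The \emph{debt} $Z_j(t)$ is the sum of $\phi_j(\text{delay})-D_j$ over the data sent by link $j$ before slot $t$, weighted by amount. Flow $j$ is \emph{flagged} at time $t$ if $Z_j(t)>0$, that is, if its empirical average exceeds the target. Best effort flows are never flagged. An increasing affine change of $(\phi,D)$ leaves the flags unchanged.

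Fix $\theta\ge1$ and $\sigma\in[0,1]$. The policy $\pi_\sigma$ tosses an independent coin $\chi(t)$ with $\mathbb P(\chi(t)=1)=\sigma$ and sets
\[
w_j(t)=\begin{cases}\theta q_j(t)^2,&\text{if $\chi(t)=1$ and $j$ is flagged},\\ q_j(t),&\text{otherwise.}\end{cases}
\]
It then uses any $p$ that maximizes $W(p)=\sum_jw_jr_j$. The flags and weights are those of \cite[Algorithm 1]{KS}. We write $\mathcal F_t$ for the history before slot $t$.

\section{A Network That Oscillates}
The links are labelled $0,\dots,n$ and the gains are constant. Fix $0\le k<n$ and a small $\delta>0$. Put $\epsilon=\delta/(4n)$ and $g_j=\delta^{3j}$. The nonzero gains are
\[
\gamma_{jj}=g_j,\quad \gamma_{jl}=\epsilon g_j/g_l\ \ (l<j),\quad \gamma_{0l}=\epsilon\ \ (l>k).
\]
So every link disturbs the earlier links slightly, and link $0$ disturbs links $k+1,\dots,n$. We always have $I_j\le\delta/4$.

Let $R_j=\log_2(1+g_j/(1+\delta))$. Then $r_j\ge R_j$ when $p_j=1$, and $r_j\le(1+\delta)R_j$ always. Also $1/2\le R_0\le1$ and $R_{j+1}\le3\delta^3R_j$. We measure the data of flow $j$ in \emph{units} of $R_j$, and write $x_j=q_j/R_j$.

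In slot $t$, flow $j$ receives $\xi_j(t)\in\{0,1,3\}$ units, independently over flows and slots. The mean is $a_j\in(0,1)$, and $\mathbb P(\xi_j=3)=\zeta$ for a small $\zeta>0$. The load is at most $\max_ja_j$, and $x_j(t)\le3t$.

The intended cycle is as follows. Flow $0$ is flagged and has a long queue, so it silences all other links while it drains. Links $1,\dots,n$ then drain one at a time, although they could all transmit together, and each turn lengthens the next. During the turns of links $1,\dots,k$, flow $0$ is served promptly. It loses its flag and builds up credit. During the remaining turns it is starved, and its credit delays the alarm. When it is flagged again, its queue is longer than before.

\section{Performance Analysis}
\subsection{Instability with one bounded penalty}
Call a link \emph{heaviest} if its weight is maximal and positive, and \emph{silent} if its power is zero.

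\begin{lem}\label{lem:power}
In the network of Section III, every maximizer $p$ of $W$ has the following properties.
\begin{enumerate}
\item[(a)] Let $w_j>0$. If $j\ge1$ and $w_j\ge\delta\max_{l<j}w_l$, or if $j=0$ and $w_0\ge\delta\max_{l>k}w_lp_l$, then $p_j=1$. In particular, a heaviest link has full power.
\item[(b)] If $l$ is heaviest, $j>l$ and $w_j<\epsilon w_l/3$, then $p_j=0$.
\item[(c)] If $l>k$ is heaviest and $w_0<\epsilon g_nw_l/3$, then $p_0=0$.
\end{enumerate}
\end{lem}
\begin{proof}
Differentiation gives
\[
(\ln2)\frac{\partial W}{\partial p_j}=\frac{w_jg_j}{1+I_j+g_jp_j}-\sum_{l\ne j}\frac{w_l\gamma_{jl}g_lp_l}{(1+I_l)(1+I_l+g_lp_l)} .
\]
All denominators lie in $[1,3]$. For $j\ge1$, the nonzero products $\gamma_{jl}g_l$ equal $\epsilon g_j$. For $j=0$ they lie in $[\epsilon g_n,\epsilon]$. In (a) the right side is at least $g_jw_j(1/3-1/4)>0$, which forces $p_j=1$. In (b) and (c) we have $p_l=1$, and the term of link $l$ alone makes the right side negative.
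\end{proof}

Let $\hat x_j(t+1)=(\hat x_j(t)-1)^++\xi_j(t)$ be an isolated queue with unit service. Call the input \emph{regular after $T_0$} if, for all $T_0\le u\le t$ and all $j$,
\begin{equation}\label{eq:reg}
\Bigl|\sum_{v=u}^{t-1}(\xi_j(v)-a_j)\Bigr|\le\delta(t-u)+\sqrt t,
\end{equation}
the same holds for $\chi(v)-\sigma$, and, starting from $\hat x_0(T_0)=0$,
\begin{equation}\label{eq:reg2}
\sum_{v=T_0}^{t-1}(\hat x_0(v)-1)^+\le\delta t .
\end{equation}

\begin{lem}\label{lem:input}
Fix $\delta$, the means and the demands, and let $\zeta$ be small enough. Full power on all links is stable, and almost surely meets in the long run every demand with $\phi(d)=O(d)$. Moreover, the input is regular after $T_0$ with probability tending to one as $T_0\to\infty$.
\end{lem}
\begin{proof}
The chain $\hat x_j$ is positive recurrent. The standard second moment calculation gives the stationary mean
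\[
\E(\hat x_j-1)^+=\frac{\E[\xi_j(\xi_j-1)]}{2(1-a_j)}=\frac{3\zeta}{1-a_j}.
\]
Under full power $x_j\le\hat x_j$, so the network is stable. The total of $(\text{delay}-1)$ over the units sent is at most $\sum_t(\hat x_j(t)-1)^+$. Since $\phi(d)-\phi(1)=O(d-1)$, the long run average penalty is at most $\phi(1)+O(\zeta)<D$.

By Hoeffding's inequality, each instance of \eqref{eq:reg} fails with probability at most $2e^{-8\delta\sqrt t/9}$. This is summable over $u\le t$. If $3\zeta/(1-a_0)<\delta$, the ergodic theorem shows that the sum in \eqref{eq:reg2} minus $\delta(t-T_0)$ has a finite supremum. The law of this supremum does not depend on $T_0$, so it is at most $\delta T_0$ with probability tending to one.
\end{proof}

We now fix the parameters. Let $1-\sigma<\rho<1$, and give flow $0$ a demand of tolerance $\tau>0$. Normalize it so that $\phi_0(1)=0$, $\phi_0(\infty)=1$ and $D_0=\tau$. Let $a_0=\rho$, and let $a_j=\nu:=\min(\rho,\sigma/2)$ for $j\ge1$. Put
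\begin{gather*}
\kappa=\rho-(1-\sigma),\quad \beta=\frac{\kappa\tau\rho}{6},\quad G=\frac{10}{1-\tau},\\
H_j=\frac5{1-\rho}\Bigl(\frac{20}\sigma\Bigr)^j,\quad L=\frac{10H_0}{\tau\rho},\\
k=\Bigl\lceil\frac1\nu\ln\frac{4L}\beta\Bigr\rceil,\quad n=k+\Bigl\lceil\frac{\ln 3G}\nu\Bigr\rceil,\quad H=3GH_n .
\end{gather*}
In the next lemma, $O(\cdot)$ hides constants that depend only on $\sigma,\theta,\rho,\tau$. We take $\delta$ small in terms of these, and $T_0$ large in terms of all other parameters. Rounding times to integers changes the estimates by $O(1)$ and is suppressed.

\begin{lem}\label{lem:cycle}
Let the input be regular after $T_0$, and let $T\ge T_0$. Suppose that flow $0$ is flagged at $T$, that $x_0(T)\ge\beta T$, and that flows $1,\dots,n$ are flagged throughout $[T,HT]$. Then
\begin{enumerate}
\item[(i)] links $1,\dots,n$ are silent during $[T,(1+\beta/2)T]$;
\item[(ii)] at some $T'\in[2T,HT]$, flow $0$ is flagged and $x_0(T')\ge\beta T'$.
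\end{enumerate}
\end{lem}
\begin{proof}
All slots considered lie in $[T,HT]$. Hence $x_j\le3HT$, and the errors in \eqref{eq:reg} are $O(\delta T)$. We begin with two observations.

(A) \emph{If $j$ is flagged and $x_j>\delta T$, all links $l>j$ are silent.} Indeed, $q_l/q_j\le9H\delta^2$ and both flows are flagged. So $w_l<\epsilon w_j/3$ for either value of $\chi$. A heaviest link thus has index at most $j$, and Lemma~\ref{lem:power}(b) applies.

(B) \emph{If $x_0>\delta T$, the data sent by link $0$ has penalty at least $1-\delta>\tau$.} Indeed, at least $\delta T-2$ units are queued behind this data, so its delay is at least $(\delta T-2)/3$.

Put $t_{-1}=T$. Let $t_j$ be the first time in $[t_{j-1},HT]$ with $x_j\le\delta T$, and let $s=t_k$. Let $T'$ be the first time from $s$ on at which flow $0$ is flagged. A time that does not exist is $\infty$. Put $\bar T=\min(T',HT)$.

\emph{Step 1: the turns lengthen.} By (B), flow $0$ stays flagged until $t_0$. By (A), link $j\ge1$ is then silent during $[T,t_{j-1})$. Since $t_0-T\ge(\beta-\delta)T/(1+\delta)>\beta T/2$, we get (i).

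If $j\ge1$ and $t_j$ is finite, link $j$ must send during $[t_{j-1},t_j)$ all but $\delta T$ of what it receives during $[T,t_j)$. Hence $t_j-t_{j-1}\ge\nu(t_j-T)-O(\delta T)$, that is,
\[
t_j-T\ge\frac{t_{j-1}-T}{1-\nu}-O(\delta T).
\]
As $(1-\nu)^{-1}\ge e^\nu$, the choice of $k$ and $n$ yields
\begin{equation}\label{eq:long}
s\ge LT,\qquad t_n\ge Gs .
\end{equation}

\emph{Step 2: drained links stay drained.} Call a link \emph{light} if it is unflagged or its queue satisfies $q_j\le4\sqrt{HT}$. A light link has weight at most $16\theta HT$. We claim that, for every $j$,
\begin{equation}\label{eq:light}
\begin{gathered}
\min(t_j,\bar T)\le H_jT,\ \text{ and}\\
\text{links $0,\dots,j$ are light during $[t_j+O(\delta T),\bar T)$.}
\end{gathered}
\end{equation}

Before $s$, the links above $k$ are silent. By Lemma~\ref{lem:power}(a), link $0$ then has full power whenever it is nonempty. Since $x_0(T)\le3T$ and $s>H_0T$, \eqref{eq:reg} shows that $x_0\le1$ at some time before $H_0T-1$. Hence $t_0\le H_0T$, and by monotonicity $x_0\le\hat x_0$ from $H_0T$ until $s$. For $t_0\le t\le s$, applying \eqref{eq:reg} from $t_0$ or from just after the last slot with $x_0\le1$, whichever is later, gives
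\begin{equation}\label{eq:d0}
x_0(t)\le\max\bigl\{\delta T-\tfrac{1-\rho}2(t-t_0),\,4\bigr\}+\sqrt t .
\end{equation}
During $[s,\bar T)$, link $0$ is unflagged. This proves \eqref{eq:light} for $j=0$.

Let $j\ge1$, and suppose that links $0,\dots,j-1$ are light during $[u,\bar T)$. In a slot of this interval with $\chi=1$ and $q_j>\sqrt T$, we have $w_j\ge T\ge\delta\max_{l<j}w_l$. So link $j$ sends at least one unit. The argument for \eqref{eq:d0} and $\nu\le\sigma/2$ give, for $u\le t\le\bar T$,
\[
x_j(t)\le\max\Bigl\{x_j(u)-\frac\sigma3(t-u),\,\frac{\sqrt T}{R_j}+3\Bigr\}+2\sqrt t .
\]
Once the first entry is nonpositive, link $j$ is light and $x_j\le\delta T$. First take $u=t_{j-1}+O(\delta T)$ from the induction hypothesis. If $u\ge\bar T$, then \eqref{eq:light} is immediate. Otherwise $u\le2H_{j-1}T$ and $x_j(u)\le3u$, so $\min(t_j,\bar T)\le10u/\sigma\le H_jT$. Next replace $u$ by $\max(u,t_j)=t_j+O(\delta T)$. If this is before $\bar T$, then $x_j=O(\delta T)$ there, and link $j$ is light after $O(\delta T)$ more slots. This proves \eqref{eq:light}. Since $T'\ge s$ and $H>H_k$, it follows that $s\le H_kT$.

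\emph{Step 3: flow $0$ earns credit.} Let $z=Z_0/R_0$. At most $3H_0T$ units of flow $0$ arrive before $H_0T$. Among the later units sent before $s$, at most $\delta s$ have delay above one, by \eqref{eq:reg2} and $x_0\le\hat x_0$. So the total penalty at time $s$ is at most $3H_0T+\delta s$. By \eqref{eq:reg} and \eqref{eq:d0}, the number of units sent lies between $\rho(s-T)-O(\delta T)$ and $2\rho s$. Since $\tau\rho s\ge10H_0T$,
\begin{equation}\label{eq:credit}
-2\rho s\le z(s)\le-\tau\rho s/2 .
\end{equation}

\emph{Step 4: flow $0$ is starved.} Consider a slot with $\chi=1$ in $[s+O(\delta T),\min(t_n,\bar T))$. Links $0,\dots,k$ are light. Some $l>k$ has $x_l>\delta T$, and hence weight at least $(R_n\delta T)^2$. For large $T$ a heaviest link has index above $k$, and Lemma~\ref{lem:power}(c) silences link $0$. Therefore
\begin{equation}\label{eq:starve}
x_0(t)\ge\kappa(t-s)-O(\delta T),\quad s\le t\le\min(t_n,\bar T).
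\end{equation}
Choose $s'=s+O(\delta T)$ so that the right side exceeds $\delta T$ for $t\ge s'$. Let $t^*$ be the first time in $[s',\bar T]$ with $x_0\le\delta T$, or $\bar T$ if there is none.

Let $Y(t)$ be the number of units sent by link $0$ during $[s,t)$. For $s\le t\le t^*$ we have $z(t)\le2$, because $t\le T'$ and $z$ rises by at most $2$ per slot. By (B) and \eqref{eq:credit}, $(1-\tau)Y(t)\le2\rho s+O(\delta T)$. Also $x_0(t)\ge\rho(t-s)-Y(t)-O(\delta T)$. Thus
\begin{equation}\label{eq:late}
Y(t)\le Gs,\qquad x_0(t)\ge\rho(t-Gs/2).
\end{equation}
If $t^*<\bar T$, then \eqref{eq:starve} forces $t^*>t_n\ge Gs$. But then \eqref{eq:late} gives $x_0(t^*)\ge\rho t^*/2>\delta T$, a contradiction. So \eqref{eq:late} holds on all of $[s,\bar T]$.

\emph{Step 5: flow $0$ is flagged again.} During $[GH_nT,\bar T)$ all links are light, and $w_0\ge\rho T/4$ by \eqref{eq:late}. By Lemma~\ref{lem:power}(a), link $0$ sends at least one unit in each of these slots. Since $Y(\bar T)\le GH_nT$, we get $\bar T\le2GH_nT<HT$. Hence $T'=\bar T$, and $T'\ge s\ge2T$.

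If $T'\ge Gs$, then \eqref{eq:late} gives $x_0(T')\ge\rho T'/2\ge\beta T'$. Otherwise $T'<t_n$, and \eqref{eq:starve} applies. By \eqref{eq:credit}, $T'-s\ge\tau\rho s/4$, and so $T'-s\ge\tau\rho T'/5$. Then $x_0(T')\ge\kappa\tau\rho T'/5-O(\delta T)\ge\beta T'$.
\end{proof}

\begin{thm}\label{thm:unstable}
Let $\sigma\in(0,1]$ and $1-\sigma<\rho<1$. Give flow $0$ any demand with a bounded penalty. There are $n$ and $\tau_0>0$ with the following property. Give flows $1,\dots,n$ any demands with tolerance at most $\tau_0$ and $\phi(d)=O(d)$, for example any mean delay demands. Then there is a network of these flows, with constant gains and load at most $\rho$, in which
\begin{enumerate}
\item[(a)] full power on all links is stable and meets every demand in the long run;
\item[(b)] $\pi_\sigma$ is unstable. With positive probability,
\[
\liminf_{T\to\infty}T^{-2}\sum_{t<T}q_0(t)>0 .
\]
\end{enumerate}
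For $\sigma=1$ and a fixed demand of flow $0$, one can take $n=O(\rho^{-1}\log\rho^{-1})$ as $\rho\to0$.
\end{thm}
\begin{proof}
Use the parameters above, which give the bound on $n$. Part (a) is Lemma~\ref{lem:input}. Put $\omega=\min(\nu\beta,1/n)/8$ and $\tau_0=\omega/(7H^2)$. For $j\ge1$, normalize $\phi_j(1)=0$ and $D_j=\tau_0$. Then $\phi_j(\infty)\ge1$.

We start the oscillation with a finite arrival pattern. Let $m$ be large and $T_0=8nm$. For $j=1,\dots,n$ in turn, flow $j$ receives $3$ units per slot for $m$ slots, followed by $3m$ slots without arrivals. Then flow $0$ receives $3$ units per slot for $4nm$ slots. There are no other arrivals before $T_0$.

A link that is the only nonempty one has full power, so each flow $j\ge1$ empties within its $4m$ slots. A link sends at most $2$ units per slot, so data arriving $i$ slots into a burst has delay at least $i/2$. Hence at least $m$ units of each flow $j\ge1$ have delay at least $m/4$. For flow $0$, all but a bounded amount of the data sent has penalty above $(1+\tau)/2$. So flow $0$ is flagged at $T_0$, and $x_0(T_0)\ge T_0/2\ge\beta T_0$.

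With positive probability this pattern occurs and the later input is regular. On this event we construct $T_0<T_1<\cdots$ by applying Lemma~\ref{lem:cycle} repeatedly. Having reached $T_i$, we must check that each flow $j\ge1$ is flagged at every $t\in[T_i,HT_i]$.

For $0\le l<i$, let batch $l$ be the data of flow $j$ that arrives during $[T_l,(1+\beta/4)T_l)$. By Lemma~\ref{lem:cycle}(i), its delay is at least $\beta T_l/4$. Let batch $-1$ be the $m$ delayed units above, and put $T_{-1}=T_0$. For large $m$, batch $l$ has at least $\omega T_l$ units, each with penalty at least $1/2$.

Let $l\le i-1$ be the last batch completely sent before $t$. If $l=i-1$, then $t\le H^2T_l$. Otherwise, by FIFO, all data sent so far arrived before $2T_{l+1}\le H^2T_l$. In both cases at most $3H^2T_l$ units have been sent. Their average penalty is at least $\omega/(6H^2)>\tau_0$, so flow $j$ is flagged.

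Thus $2T_i\le T_{i+1}\le HT_i$ and $x_0(T_i)\ge\beta T_i$ for all $i$. Also $x_0\ge\beta T_i/2$ for the $\beta T_i/4$ slots after $T_i$. Given a large $T$, choose $i$ with $2T_i\le T<2T_{i+1}$. Then $\sum_{t<T}x_0(t)\ge\beta^2T^2/(32H^2)$.
\end{proof}

\subsection{Stability guarantees}
We return to a general network as in Section II. Let $M$ bound all arrivals and rates.

\begin{lem}\label{lem:any}
For arbitrary demands, $\pi_\sigma$ is stable at every load $\rho<\max(1-\sigma,1/N)$.
\end{lem}
\begin{proof}
Count only the service in slots with $\chi=0$. By \eqref{eq:S}, the drift of $\frac12\sum_jq_j^2$ is at most a constant plus
\[
q\cdot\lambda-(1-\sigma)S(q)\le-\bigl((1-\sigma)/\rho-1\bigr)\,q\cdot\lambda .
\]
Summing over time proves stability for $\rho<1-\sigma$.

Next let $\bar r_j=\E\max_pr_j$, so that $\lambda_j\le\rho\bar r_j$. Let $\mu$ be the mean rate vector given $\mathcal F_t$ and $\chi(t)$. Then $w\cdot\mu\ge\max_jw_j\bar r_j$. Links with $q_j<M$ have bounded weights. Dividing by the maximum gives $\sum_{j:q_j\ge M}\mu_j/\bar r_j\ge1-o(1)$ as $\|q\|\to\infty$. So $\sum_jq_j/\bar r_j$ has bounded increments and drift at most $N\rho-1+o(1)$. If $\rho<1/N$, its square has drift at most $C-c\|q\|$ for some $C,c>0$, which proves stability.
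\end{proof}

The first half of this proof also applies to multihop backpressure, if links of zero weight carry no data. When $\chi=1$, data still moves only from longer to shorter queues, so the service term in the quadratic drift keeps its sign. Hence $1-\sigma$ is also the exact worst case in multihop networks that allow deadlines.

An unbounded penalty prevents the oscillation, because a long queue creates a debt that takes superlinear time to repay.

\begin{lem}\label{lem:dwell}
If $\phi_j$ is unbounded, there is a nondecreasing $\psi$ with $\psi(b)\to\infty$ such that the following holds. If flow $j$ is flagged at $t$ and $q_j(t)=b>0$, it is flagged throughout $[t,t+b\psi(b)]$.
\end{lem}
\begin{proof}
The older half of the backlog has $b/2$ data behind it, so its delay is at least $d=\lceil b/(2M)\rceil$. Put
\[
\psi(b)=\frac{(\phi_j(d)-D_j)^+}{2M(D_j-\phi_j(1))}.
\]
If $\psi(b)>0$, sending this half only increases $Z_j$, by at least $b(\phi_j(d)-D_j)/2$ in all. The later data lowers $Z_j$ by at most $M(D_j-\phi_j(1))$ per slot.
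\end{proof}

Suppose that all penalties are unbounded, and use one $\psi$ for all flows. By Lemma~\ref{lem:dwell}, a flag can be removed only when the backlog is below a constant $b_0$. Say that a flow has a \emph{raise of size $b$} at time $t$ if it becomes flagged at $t$ with backlog $b$.

The usual Lyapunov function is cubic in the flagged queues, so a raise would cost order $b^3$. We use one for which the cost is linear. For a set $F$ of flagged flows and $K\ge\theta$, define
\begin{gather*}
y=\Bigl(1+\sum_{j\notin F}q_j^2\Bigr)^{1/2},\quad
V=\Bigl(\sum_{j\in F}q_j^3+(Ky/\theta)^{3/2}\Bigr)^{1/3},\\
U=y+KV .
\end{gather*}
Uniformly in $F$, the function $U$ is within constant factors of $1+\|q\|$, and $V\to\infty$ as $\|q\|\to\infty$. Write $U(t)$ for its value at time $t$.

\begin{lem}\label{lem:drift}
Let all penalties be unbounded and let the load be $\rho<\sigma$. There are $K,c>0$ such that, for every $b_1$,
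\[
U(t+1)\le U(t)+\Delta(t)+KJ(t).
\]
Here $J(t)$ is the total size of the raises at $t+1$ that are larger than $b_1$. The variable $\Delta(t)$ is bounded and $\mathcal F_{t+1}$-measurable, and $\E[\Delta(t)\mid\mathcal F_t]\le-c$ whenever $\|q(t)\|$ exceeds a constant $Q$. Only $Q$ and the bound on $\Delta$ depend on $b_1$.
\end{lem}
\begin{proof}
Here $o(1)$ refers to $\|q\|\to\infty$ with $K$ and $b_1$ fixed. Constants in $O(\cdot)$ depend on neither $K$ nor $b_1$.

Let $\Delta(t)$ be the change of $U$ caused, in this order, by the queue update, the removal of flags, and the raises of size at most $b_1$. A removal adds at most $b_0^2$ to $y^2$, and so adds $O(1/y)+o(1)$ to $U$. A raise of size $b$ does not increase $y$ and adds at most $b^3$ to $V^3$. It therefore adds at most $Kb$ to $U$, and $o(1)$ if $b\le b_1$.

For the queue update, let $w$ be the weights used if $\chi=1$, and put $\alpha=Ky/(\theta V^2)\in(0,1]$. Then
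\[
\frac{\partial U}{\partial q_j}=\begin{cases}Kq_j^2/V^2=\alpha w_j/y,&j\in F,\\ w_j/y+o(1),&j\notin F.\end{cases}
\]
These derivatives are bounded, and the flag of an empty queue does not affect $U$. So $\Delta(t)$ is bounded. Moreover, $\nabla U=(\alpha/y)w+O(1-\alpha)+o(1)$.

The Hessian of $y$ is $O(1/y)$. The Hessian of $V^3$ is at most a constant, depending on $K$, times $V$, and the cube root is concave. So second order terms contribute at most $O(1/y)+o(1)$. Unused service occurs only where $q_j<M$, and contributes an error of the same form.

Let $\mu=\E[r(t)\mid\mathcal F_t]$. By \eqref{eq:S}, $w\cdot\mu\ge(\sigma/\rho)\,w\cdot\lambda$. Hence $w\cdot(\lambda-\mu)\le-2c\|w\|$, where $2c=(\sigma/\rho-1)\min_j\lambda_j$. Since $\sum_Fq_j^2\ge(\sum_Fq_j^3)^{2/3}$,
\begin{gather*}
\frac\alpha y\sum_{j\in F}w_j\ge K(1-\alpha^{3/2})^{2/3}\ge K(1-\alpha),\\
\frac\alpha y\sum_{j\notin F}w_j\ge\alpha-\frac1y .
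\end{gather*}
Finally, $1/y\le1-\alpha+\alpha/y=1-\alpha+o(1)$. Altogether,
\[
\E[\Delta(t)\mid\mathcal F_t]\le-2c\alpha-(2cK-O(1))(1-\alpha)+o(1).
\]
For large $K$ this is at most $-2c+o(1)$.
\end{proof}

\begin{thm}\label{thm:stable}
Suppose that every flow is best effort or has an unbounded penalty. Then $\pi_\sigma$ is stable at every load $\rho<\max(\sigma,1-\sigma)$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:any} we may assume $\rho<\sigma$. Take $K$ and $c$ from Lemma~\ref{lem:drift}. Choose a small $\varepsilon>0$, and then $b_1$ with $\psi(b_1)\ge1/\varepsilon$. Constants in $O(\cdot)$ now depend on neither $\varepsilon$ nor $b_1$.

Fix $t\ge1$. Let $\ell(t)$ be the number of consecutive slots just before $t$ in which $\|q\|>Q$. Then $\|q(t)\|\le Q+NM(\ell(t)+1)$. We bound the probability that $\ell(t)=m$ for large $m$.

By Azuma's inequality, except with probability $m^2e^{-c'm}$, the sum of $\Delta(u)-\E[\Delta(u)\mid\mathcal F_u]$ over every subinterval of $[t-m,t)$ is at most $\varepsilon m$. Here $c'>0$ does not depend on $t$ or $m$. Suppose that this holds and that $\ell(t)=m$. Then $U(t-m)\le\varepsilon m$, since $\|q(t-m-1)\|\le Q$.

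Consider the raises larger than $b_1$ in this window. By Lemma~\ref{lem:dwell}, a raise of size $b$ is separated from the next raise of the same flow by more than $b/\varepsilon$ slots. Hence each flow has at most one raise of size $\varepsilon m$ or more. Its other raises larger than $b_1$ total at most $2\varepsilon m$.

So at most $N$ steps contain a raise of size $\varepsilon m$ or more. Each of them multiplies $U$ by $O(1)$, because $U$ is comparable to $1+\|q\|$. Between these steps $U$ grows by $O(\varepsilon m)$. Thus $U=O(\varepsilon m)$ throughout the window, and so $\sum_uJ(u)=O(\varepsilon m)$. Lemma~\ref{lem:drift} now gives
\[
0<U(t)\le-cm+O(\varepsilon m),
\]
which is false for small $\varepsilon$. Therefore $\mathbb P(\ell(t)=m)\le m^2e^{-c'm}$ for all large $m$, uniformly in $t$. It follows that $\sup_t\E\|q(t)\|<\infty$.
\end{proof}

\subsection{The exact guarantee}
The bound of Theorem~\ref{thm:stable} is attained with two links.

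\begin{lem}\label{lem:two}
Let $\max(\sigma,1-\sigma)<\rho<1$. Let flow $0$ be best effort, and give flow $1$ any demand with an unbounded penalty. There is a network of these two flows, with load at most $\rho$, in which $\pi_\sigma$ is unstable.
\end{lem}
\begin{proof}
Use Section III with $n=1$, $k=0$ and $a_0=a_1=\rho$. Put $c=(\rho-\max(\sigma,1-\sigma))/2<1/4$, and take $\delta$ small and $m$ large. Let flow $1$ receive $3$ units in each of the first $T_0=2m$ slots. Let flow $0$ receive nothing for $m$ slots, and then $3$ units per slot for $m$ slots. As in Theorem~\ref{thm:unstable}, flow $1$ is flagged at time $m$, and $x_0(T_0),x_1(T_0)\ge T_0/2$. By Lemma~\ref{lem:dwell}, flow $1$ stays flagged while its queue is large. With positive probability this pattern occurs and the later input is regular.

Suppose that $x_0(u),x_1(u)\ge cu$ for $T_0\le u<t$. In these slots, if $\chi=0$, then $w_1/w_0\le9\delta^3/c<\epsilon/3$ and link $1$ is silent. If $\chi=1$, then $w_0/w_1\le3/(c^2R_1^2u)$ and link $0$ is silent. By \eqref{eq:reg}, for $j=0,1$,
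\[
x_j(t)\ge T_0/2+(2c-O(\delta))(t-T_0)-3\sqrt t\ge ct .
\]
By induction, both queues grow linearly.
\end{proof}

For a nonconstant penalty $\phi$, consider all networks of Section II whose flows are best effort or have penalty $\phi$, with arbitrary targets. Let $\rho^*(\phi,\sigma)$ be the supremum of the $\rho$ such that $\pi_\sigma$ is stable in every such network of load below $\rho$.

\begin{thm}\label{thm:exact}
For every $\theta\ge1$ and $\sigma\in[0,1]$,
\[
\rho^*(\phi,\sigma)=\begin{cases}1-\sigma,&\text{if $\phi$ is bounded},\\ \max(\sigma,1-\sigma),&\text{if $\phi$ is unbounded}.\end{cases}
\]
In particular, $\pi_1$ is throughput optimal on this class if and only if $\phi$ is unbounded.
\end{thm}
\begin{proof}
The lower bounds are Lemma~\ref{lem:any} and Theorem~\ref{thm:stable}. We always have $\rho^*\le1$. For bounded $\phi$ and $\sigma>0$, apply Theorem~\ref{thm:unstable}, giving flows $1,\dots,n$ the penalty $\phi$ and targets close to $\phi(1)$. For unbounded $\phi$ and $0<\sigma<1$, apply Lemma~\ref{lem:two}.
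\end{proof}

For $\sigma=1$, Theorem~\ref{thm:unstable} and Lemma~\ref{lem:any} place the least unstable load with at most $N$ links between $1/N$ and $O(\log N/N)$.

Lemma~\ref{lem:power} uses only first order optimality conditions. Both examples therefore remain unstable under any power control method that returns a Karush--Kuhn--Tucker point of $W$ in each slot.

Theorem~\ref{thm:stable} also gives a repair for single-hop networks. Replace the deadline penalty by $\mathbf 1\{d>d_0\}(1+\ln(d/d_0))$. Meeting the new demand implies meeting the old one, and $\pi_1$ becomes throughput optimal. This restores stability, but it does not by itself guarantee that the targets are met.

\section{Conclusions and Future Work}
We have found the exact worst-case throughput of QoS-triggered priority under exact optimization in single-hop networks. With deadlines, perfect search and gossip raise the guarantee to $1-\sigma$ and no further. With mean delay targets, the feedback itself is harmless, and the only loss comes from mixing two kinds of slots.

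Our examples are worst-case constructions. Their gains span many orders of magnitude, and the arrival pattern that we use to start the oscillation has very small probability. It remains open how likely the oscillation is under geometric path loss, and whether the factor $\log N$ can be removed. We also do not know the exact guarantee for unbounded penalties in multihop networks, where old data can move without being delivered and the proof of Lemma~\ref{lem:dwell} does not apply.

\end{document}
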